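\documentclass{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\U}{{\bf U}}
\newcommand{\V}{{\bf V}}
\DeclareMathOperator{\mat}{\bf Mat}
\DeclareMathOperator{\rk}{rank}
\allowdisplaybreaks

\title{Asymptotic optimality of matrix product states among tree tensor networks for homogeneous spin dynamics on rectangles and cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of approximating the solution of a lattice Schr\"odinger equation by a tree tensor network is minimized, to leading exponential order, over all trees and all assignments of spins to leaves. The spins occupy an $M\times L$ rectangle or a cylinder of circumference $L$, with $L\le M\le L^p$ for a fixed $p$. The Hamiltonian has nearest-neighbor interactions with the symmetries of the square lattice, and the initial value is a uniform product state. The time is fixed and such that the infinite system does not split into two uncorrelated parts. Unless the infinite system remains a product state forever, this excludes only a discrete set of times. Let $\gamma>0$ be the entanglement entropy per unit length of a straight cut. For any fixed error below $1$ and $L\to\infty$, every binary tree needs a rank of at least $e^{\gamma L-o(L)}$, and every tree needs at least $e^{2\gamma L-o(L)}$ parameters. A matrix product state with an explicit ordering attains both exponents, whereas the usual balanced tree on squares and long strips is worse by an exponential factor. For spin chains, corresponding results are proved for entropies in place of ranks.
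\end{abstract}

\section{Introduction}
A tree tensor network (TTN) stores a tensor of high order through smaller tensors placed at the vertices of a tree. It is a standard format for computing with the many-body Schr\"odinger equation
\begin{equation}\label{eq:schr}
\iu\,\dot A(t)=HA(t),\qquad A(0)=\phi\otimes\dots\otimes\phi\in(\C^n)^{\otimes d}.
\end{equation}
Once the tree is given, the ranks can be selected automatically, for example by the integrator of Ceruti, Lubich and Sulz \cite{CLS}. The tree itself is left to the user. In the experiments of \cite{CLS} with an Ising chain of 16 spins, a binary tree of minimal height ends up with much smaller ranks and fewer parameters than a binary tree of maximal height, that is, a matrix product state (MPS). This raises the question of which tree is best, and of how much can be gained over an MPS. The question is most pressing on two-dimensional lattices, where balanced trees are in wide use \cite{TEV,KRB,KTHRS}.

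Tensor theory leaves room for a large gain. There are tensors of rank $r$ on a balanced tree whose MPS ranks reach $r^{(\log_2 d)/2}$ in every ordering \cite{BBM}; see also \cite[Chapter~12]{H19}. The optimum over all trees is measured by the Schmidt-rank width \cite{VDVB}. For graph states this is the rank-width of the graph, which is known for the square grid \cite{J10}. For solutions of \eqref{eq:schr}, exponential lower bounds on MPS ranks were proved in \cite{SWVC} for an Ising chain.

The work closest to ours is that of Barthel \cite{B26}. He assumes that the rank needed for a subsystem is exponential in its interface area, with one common coefficient. Under this assumption he finds that, in two and more dimensions, an MPS is asymptotically cheaper than balanced trees with rectangular subsystems, and he bounds the cost of trees of higher degree. He also notes that the coefficient can depend on the orientation of the interface and that results for general shapes are lacking. This is the main obstacle to optimizing over all trees. The leaves of a subtree may form any subset of the lattice, and for a non-integrable Hamiltonian no formula for the corresponding singular values is available.

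Here we solve the optimization problem to leading exponential order, without assuming a law for the ranks. We consider nearest-neighbor Hamiltonians with the symmetries of the square lattice, on rectangles and cylinders of width $L$ and of length between $L$ and a fixed power of $L$. The time is fixed and satisfies a weak non-degeneracy condition. For every fixed error tolerance in $(0,1)$, we prove that
\begin{equation}\label{eq:intro}
\begin{aligned}
\min_{\text{binary trees}}\ \log(\text{maximal rank})&=\gamma L+o(L),\\
\min_{\text{all trees}}\ \log(\text{number of parameters})&=2\gamma L+o(L),
\end{aligned}
\end{equation}
where $\gamma>0$ is the entanglement entropy per unit length of a straight cut. One MPS attains both values. The lower bounds concern the solution itself. They therefore apply to every integrator that approximates it in norm by a TTN, including one that changes the tree from step to step.

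Section~\ref{sec:recap} is preparatory. The results are stated in Section~\ref{sec:results}.

In Section~\ref{sec:cut} we estimate how ranks and entropies change when the lattice is cut into pieces. This yields the constant $\gamma$ and the optimal MPS.

Section~\ref{sec:rough} treats arbitrary subsets. The key step is to average an interface over its translates and a reflection. Strong subadditivity then shows that no interface across a strip, however irregular, has substantially less entropy than the straight one.

In Section~\ref{sec:lower} we show that every tree of moderate rank has a subtree with almost the full width of such interfaces. This argument adapts the proof that the square grid has large branch-width \cite[Section~7]{RS}.

Section~\ref{sec:chain} returns to spin chains. In the Appendix we show that the non-degeneracy condition holds outside a discrete set of times, unless the infinite system remains a product state forever. This covers the Ising model of \cite{CLS} with a nonzero field, in one and two dimensions.

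\section{Recap: tree tensor networks, ranks and entropies}\label{sec:recap}
Tensors carry one index of dimension $n$ for each site of a finite set $V$, and $\|\cdot\|$ is their Euclidean norm. For $S\subseteq V$, the matricization $\mat_S(A)$ has the indices in $S$ as row indices.

\subsection{Tree tensor networks}
We use the trees of \cite{CLS}. A tree is a leaf or a tuple $\tau=(\tau_1,\dots,\tau_m)$ of $m\ge2$ trees with disjoint sets of leaves. It is binary if always $m=2$. The leaves of the full tree are the sites of $V$, in any arrangement, and $V_\tau$ is the set of leaves of the subtree $\tau$.

A TTN $Y$ with ranks $(r_\tau)$ has an $n\times r_l$ basis matrix at each leaf $l$, and a connection tensor with $r_\tau r_{\tau_1}\cdots r_{\tau_m}$ entries at every other vertex $\tau$. The rank at the root is $1$. If $S$ is the union of the sets $V_{\tau_i}$ with $i\in I\subseteq\{1,\dots,m\}$, then
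\begin{equation}\label{eq:ttnrank}
\rk\mat_S(Y)\le\min\Bigl(\prod_{i\in I}r_{\tau_i},\ r_\tau\prod_{i\notin I}r_{\tau_i}\Bigr).
\end{equation}
For an MPS, the sets $V_\tau$ are the single sites and the initial segments of an ordering of~$V$.

\subsection{Numerical ranks and entropies}
Let $\|A\|=1$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of $\mat_S(A)$. For $0<\eps<1$ we set
$$
E(A;S)=-\sum_k\lambda_k\log\lambda_k,\qquad
R_\eps(A;S)=\log\min\Bigl\{r:\ \sum_{k>r}\lambda_k\le\eps^2\Bigr\}.
$$
Both are unchanged when $S$ is replaced by its complement. If $S$ contains sites outside $V$, they are ignored. We use the following facts about unit tensors $A$ and $A'$.
\begin{enumerate}[(i)]
\item By the Eckart--Young theorem, $\exp R_\eps(A;S)$ is the least rank of $\mat_S(Y)$ with $\|Y-A\|\le\eps$. Hence $R_{\eps+\delta}(A;S)\le R_\eps(A';S)$ if $\|A-A'\|\le\delta$.
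\item For every ordering of the $d$ sites there is an MPS within distance $\eps$ of $A$ whose rank at each initial segment $S$ is at most $\exp R_{\eps/\sqrt d}(A;S)$ \cite[Theorem~2.2]{O11}.
\item Strong subadditivity \cite{LR73}: $E(A;S\cup T)+E(A;S\cap T)\le E(A;S)+E(A;T)$.
\item The Fannes--Audenaert inequality \cite{A07} gives $|E(A;S)-E(A';S)|\le C|V|\,\|A-A'\|^{1/2}$, where $C$ depends only on $n$.
\item A tensor product of unitaries on $S$ and on $V\setminus S$ changes neither $E$ nor $R_\eps$. A unitary on $k$ sites changes each by at most $2k\log n$, since moving these sites into $S$ changes entropies and logarithms of ranks by at most $k\log n$.
\item $E$ is additive under tensor products. Moreover, $R_\eps(A\otimes A';S)\ge R_\eps(A;S)$, with equality if $\mat_S(A')$ has rank one. Indeed, any $r$ products $\lambda_i\lambda_j'$ have a sum of at most $\lambda_1+\dots+\lambda_r$.
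\item Markov's inequality for $-\log\lambda_k$, taken with probability $\lambda_k$, gives $R_\eps(A;S)\le E(A;S)/\eps^2$.
\end{enumerate}
For a product of many small tensors, the two quantities nearly agree. This is the usual typical-subspace argument.

\begin{lemma}\label{lem:typical}
Let $A$ be a tensor product of $N$ unit tensors on at most $m$ sites each. Then, with $C$ depending only on $n$,
$$
|R_\eps(A;S)-E(A;S)|\le Cm\sqrt N\,u,\qquad u=\log\frac4{\eps^2(1-\eps^2)}.
$$
\end{lemma}

\begin{proof}
Let $X$ take the value $-\log\lambda_k$ with probability $\lambda_k$. Its mean is $E=E(A;S)$, and it is the sum of independent variables $X_j\ge0$ that belong to the factors. We have $\mathbb E\,e^{X_j/2}\le n^{m/2}$, and hence $\mathbb E\,e^{X_j/(2m)}\le\sqrt n$ by Jensen's inequality. Taylor expansion gives $\mathbb E\,e^{\theta(X_j-\mathbb EX_j)/m}\le e^{C\theta^2}$ for $|\theta|\le\frac14$. With $\theta=\pm1/(4\sqrt N)$ and $a=Cm\sqrt N\,u$, we obtain
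$$
\mathbb P(|X-E|>a)\le2e^{-u}=\tfrac12\eps^2(1-\eps^2).
$$
At most $e^{E+a}$ of the $\lambda_k$ are $\ge e^{-E-a}$, and the others sum to at most $\eps^2$. This is the upper bound. Any $r$ of the $\lambda_k$ sum to at most $re^{-E+a}+\frac12(1-\eps^2)$, which gives the lower bound.
\end{proof}

\subsection{Schr\"odinger equations on lattices}
We fix a time $t>0$, a unit vector $\phi\in\C^n$, a Hermitian matrix $\g$ on $\C^n$, and a Hermitian matrix $\h$ on $\C^n\otimes\C^n$ that commutes with the exchange of the two factors. For a finite graph $G$ we set
\begin{equation}\label{eq:H}
H_G=\sum_{\text{sites }x}\g_x+\sum_{\text{edges }e}\h_e,\qquad A_G=e^{-\iu tH_G}(\phi\otimes\dots\otimes\phi).
\end{equation}
Isomorphic graphs give the same tensor up to relabeling, and a disconnected graph gives the tensor product over its components. The Ising model of \cite{CLS} is
\begin{equation}\label{eq:ising}
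\g=-\Omega\sigma_x,\qquad\h=-\sigma_z\otimes\sigma_z,\qquad\phi=(1,0)^\top.
\end{equation}

All our graphs are subgraphs of $\Z^2$ or of a cylinder $\Z\times\Z_k$. We write $|G|$ for the number of sites, and $\partial S$ for the set of edges with exactly one endpoint in $S$. The \emph{$w$-neighborhood} of an edge $e$ is the subgraph induced by the sites within graph distance $w\ge1$ of $e$. It is connected and has $O(w^2)$ sites.

We use the Lieb--Robinson bound in the following form \cite{LR72,NSY}. If $B$ is the $w$-neighborhood of $e$ in $G$, then in the operator norm
\begin{equation}\label{eq:LR}
\bigl\|e^{-\iu sH_G}\h_ee^{\iu sH_G}-e^{-\iu sH_B}\h_ee^{\iu sH_B}\bigr\|\le Ce^{-w},\qquad|s|\le t,
\end{equation}
where $C$ depends only on $t$ and $\|\h\|$. By the same theory, for every operator $a$ on finitely many sites of $\Z^D$ ($D=1,2$), the limit
$$
\omega_t(a)=\lim_{k\to\infty}\langle A_{[-k,k]^D},\,a\,A_{[-k,k]^D}\rangle
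$$
exists and is invariant under the symmetries of $\Z^D$.

\section{Optimal ranks over all trees}\label{sec:results}

\subsection{Non-degeneracy}
We call $t$ \emph{degenerate} in dimension $D$ if $\Z^D$ can be divided into two nonempty sets such that $\omega_t(ab)=\omega_t(a)\omega_t(b)$ whenever $a$ acts in the first set and $b$ in the second. For $t$ to be non-degenerate it suffices that two neighboring spins are correlated. The following is proved in the Appendix.

\begin{proposition}\label{prop:nondeg}
Let $D\in\{1,2\}$. Either $\omega_t$ is a pure product state for all $t$, or the degenerate times have no finite accumulation point. The second case holds for the Ising model \eqref{eq:ising} with $\Omega\ne0$.
\end{proposition}

\subsection{Rectangles and cylinders}
We fix $p\ge1$ and $0<\eps_0<1$. For $L\le M\le L^p$, let $\Lambda$ be the rectangle $[1,M]\times[1,L]$ or the cylinder obtained by making its second coordinate periodic. We write
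$$
A=A_\Lambda,\qquad\Delta=L^{13/14}\log^6L.
$$
From now on, positive constants $C$, $c$ and those in the $O$-notation depend only on $n,\g,\h,\phi,t,p,\eps_0$. So does the meaning of ``sufficiently large''.

\begin{theorem}[Optimal ranks]\label{thm:main}
For the model \eqref{eq:H}, let $t$ be non-degenerate in dimension $2$. Then the limit
$$
\gamma=\lim_{L\to\infty}\frac1L\,E\bigl(A_{[1,2L]\times[1,L]};[1,L]^2\bigr)
$$
exists and is positive, and the following holds for sufficiently large $L$.
\begin{enumerate}[(a)]
\item Every TTN $Y$ on a binary tree with $\|Y-A\|\le\eps_0$ has a rank of at least $e^{\gamma L-C\Delta}$.
\item Every TTN $Y$ on an arbitrary tree with $\|Y-A\|\le\eps_0$ has a connection tensor with at least $e^{2\gamma L-C\Delta}$ entries.
\item There is an MPS $Y$ with $\|Y-A\|\le L^{-p}$ that has ranks at most $e^{\gamma L+C\Delta}$ and at most $e^{2\gamma L+C\Delta}$ entries in total. Its ordering of the sites depends only on $L$ and $M$.
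\end{enumerate}
\end{theorem}

This gives \eqref{eq:intro}. In particular, if some binary tree approximates $A$ with rank $r$ and error $0.99$, then the MPS achieves the error $L^{-p}$ with rank $r^{1+o(1)}$. The worst-case loss of \cite{BBM} thus does not occur for these solutions.

The usual tree of minimal height is not optimal. For powers of two $L$ and $M$, the \emph{dissection tree} is obtained by repeatedly halving the longer side of a rectangle, and the horizontal side in case of a tie.

\begin{corollary}\label{cor:balanced}
Under the assumptions of Theorem~\ref{thm:main}, let $Y$ be a TTN on the dissection tree with $\|Y-A\|\le\eps_0$. On the non-periodic square, $M=L$, it has a rank of at least $e^{5\gamma L/4-C\Delta}$ and at least $e^{3\gamma L-C\Delta}$ entries. For $M\ge8L$ it has a rank of at least $e^{2\gamma L-C\Delta}$ and at least $e^{6\gamma L-C\Delta}$ entries.
\end{corollary}

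On a long strip, the dissection tree therefore needs the square of the optimal rank and the cube of the optimal memory, to leading exponential order. The rank exponents in the corollary agree with those that follow from the scaling assumption in \cite{B26}.

These results are asymptotic in $L$ at fixed $t$. They do not decide which tree is better on a given small lattice. We make no claim for tori, for three dimensions or for long-range interactions.

\subsection{Chains}
On a chain at fixed time, the entropy of a cut stays bounded, and Lemma~\ref{lem:typical} does not convert it into a rank. Our result for chains is therefore about entropies only.

\begin{theorem}[Entropies on chains]\label{thm:chain}
For the model \eqref{eq:H}, let $t$ be non-degenerate in dimension $1$, and let $A=A_{[1,d]}$. There is $\sigma>0$ such that the following holds for sufficiently large $d$, with $w=\lceil10\log d\rceil$.
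\begin{enumerate}[(a)]
\item $E(A;[1,k])=\sigma+O(d^{-2})$ for $w<k<d-w$.
\item Every binary tree has a subtree $\tau$ with $E(A;V_\tau)\ge\sigma-Cd^{-2}$.
\item If $d$ is a power of two, then every binary tree of minimal height, with any arrangement of the leaves, has a subtree $\tau$ with $E(A;V_\tau)\ge2\sigma-Cd^{-2}$.
\end{enumerate}
\end{theorem}

For long Ising chains at non-degenerate times, the comparison of \cite{CLS} is thus reversed at the level of entropies, apart from the MPS cuts close to the two ends. The theorem does not address the ranks that a particular integrator selects for 16 spins.

\section{Cutting the lattice}\label{sec:cut}

\subsection{Deleting edges}
Let $G'$ arise from $G$ by deleting a set $F$ of edges. Given $S$ and $w$, we call $e\in F$ \emph{critical} if its $w$-neighborhood in $G$ contains an edge of $\partial S$. The next lemma uses the interaction-picture argument of \cite{Os06}. Its point is that only critical edges have an appreciable cost.

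\begin{lemma}\label{lem:cut}
There is a unitary $\U$, acting only within distance $w$ of $F$, such that $\|A_G-\U A_{G'}\|\le\delta:=C|F|e^{-w}$. If $\kappa$ edges are critical, then for $\eps+\delta<1$,
\begin{align}
|E(A_G;S)-E(A_{G'};S)|&\le Cw^2\kappa+C|G|\,\delta^{1/2},\label{eq:cutE}\\
R_{\eps+\delta}(A_G;S)&\le R_\eps(A_{G'};S)+Cw^2\kappa.\label{eq:cutR}
\end{align}
The bound \eqref{eq:cutR} also holds with $G$ and $G'$ interchanged.
\end{lemma}

\begin{proof}
The unitary $\V(s)=e^{-\iu sH_G}e^{\iu sH_{G'}}$ satisfies $A_G=\V(t)A_{G'}$ and
$$
\iu\dot\V(s)=\Bigl(\sum_{e\in F}e^{-\iu sH_G}\h_ee^{\iu sH_G}\Bigr)\V(s).
$$
Replace each summand by its local approximation from \eqref{eq:LR}, and let $\U$ be the resulting propagator at time $t$. Variation of constants gives $\|\V(t)-\U\|\le C|F|e^{-w}$.

We apply this twice, deleting first the critical edges and then the others. The first unitary acts on $O(w^2\kappa)$ sites. In the second step each neighborhood lies entirely inside or entirely outside $S$, so the second unitary is a tensor product across $S$. Facts (i), (iv) and (v) give the remaining assertions.
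\end{proof}

\subsection{Straight cuts}
Let $s_m(y)$ be the entropy of the left half of a rectangle with $2m$ columns and $y$ rows.

\begin{lemma}\label{lem:gamma}
There are numbers $s(y)$ and $\gamma\ge0$ such that, for $m\ge2$ and $y\ge1$,
$$
|s_m(y)-s(y)|\le Cm\,y^{3/2}e^{-m/2},\qquad|s(y)-\gamma y|\le C\log^3(2y).
$$
\end{lemma}

In particular, the limit in Theorem~\ref{thm:main} exists.

\begin{proof}
Detach the two outer columns of the rectangle with $2m+2$ columns. For $w=m-1$ no edge is critical, so \eqref{eq:cutE} gives $|s_{m+1}(y)-s_m(y)|\le Cmy\,(ye^{-m})^{1/2}$. Summation yields the limit $s(y)$ and the first bound.

For $y=y_1+y_2$ take $m=w=\lceil10\log y\rceil$, and delete the $2m$ edges between rows $y_1$ and $y_1+1$. By \eqref{eq:cutE} and the first bound,
$$
|s(y_1+y_2)-s(y_1)-s(y_2)|\le C\log^3(y_1+y_2).
$$
We conclude by Hyers' argument \cite{Hy41}. The limit $\Gamma(y)=\lim_k2^{-k}s(2^ky)$ exists and differs from $s(y)$ by $O(\log^3(2y))$. It is additive, so $\Gamma(y)=\gamma y$.
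\end{proof}

We now fix the scales
\begin{equation}\label{eq:scales}
w=\lceil10p\log L\rceil,\qquad q=2\lceil L^{1/14}\rceil,\qquad\ell=q^2,
\end{equation}
and take $L$ sufficiently large. All graphs below have at most $4L^{p+1}$ sites. In Lemma~\ref{lem:cut} we then have $\delta=O(L^{-8p})$, and the last term of \eqref{eq:cutE} is $O(L^{-2})$.

Let $G$ be a rectangle with $y\le L$ rows. Let $S$ be the part to the left of a vertical line that has more than $w$ columns on either side. Detaching all but $w+1$ columns on each side involves no critical edge, and hence
\begin{equation}\label{eq:straight}
E(A_G;S)=s(y)+O(L^{-2})=\gamma y+O(w^3).
\end{equation}

\begin{lemma}\label{lem:polygon}
Consider $S\subseteq\Lambda$ and $N=O(L/\ell)$ disjoint $\ell\times\ell$ squares in $\Lambda$. Suppose that $S$ meets each square in its left, right, upper or lower half, and that only $O(\ell)$ edges of $\partial S$ do not lie inside one of the squares. Then
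$$
R_\eps(A;S)=\gamma N\ell+O(\Delta)\qquad\text{for }L^{-2p}\le\eps\le\eps_0.
$$
\end{lemma}

\begin{proof}
Delete the edges that leave the squares and the $O(\ell)$ exceptional edges of $\partial S$. The neighborhood of a critical edge contains an exceptional edge, or one of the $O(w)$ edges of $\partial S$ per square that are within distance $w$ of its rim. Hence $\kappa\le Cw^2(\ell+Nw)$.

The components outside the squares contain no edge of $\partial S$ and contribute rank one. By \eqref{eq:straight}, each square has entropy $\gamma\ell+O(w^3)$. Lemmas~\ref{lem:cut} and~\ref{lem:typical} give the assertion, with the error $O(w^2\kappa+Nw^3+\ell^2\sqrt N\,w)=O(\Delta)$.
\end{proof}

\subsection{The optimal MPS and the dissection tree}
\emph{Proof of Theorem~\ref{thm:main}(c).}
List first the sites of the leftmost $\ell$ columns, row by row. Continue with columns $\ell+1,\dots,M-\ell$, one after the other, each from bottom to top. Finish with the rightmost $\ell$ columns, row by row. In this way no long interface runs close to the left or right side of $\Lambda$, where the entropy per unit length may differ from $\gamma$.

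Up to $O(\ell)$ edges, the boundary of an initial segment $S$ consists of at most two vertical pieces. They occupy disjoint sets of rows and have at least $\ell$ columns on either side. We place squares along them and apply Lemma~\ref{lem:polygon} with $N\ell\le L$ and $\eps=L^{-p}/\sqrt{LM}\ge L^{-2p}$. This gives $R_\eps(A;S)\le\gamma L+C\Delta$. Fact (ii) yields the MPS. If $r$ is its maximal rank, it has $O(LMr^2)$ entries. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:balanced}.}
On the square, the subtree $[1,L/2]^2$ and its two direct subtrees have boundaries of $L$, $3L/4$ and $5L/4$ edges. For $M\ge8L$, the second quarter of the strip and its two direct subtrees have $2L$ boundary edges each. For all these rectangles, Lemma~\ref{lem:polygon} applies with $N\ell=|\partial S|-O(\ell)$. Fact (i) and \eqref{eq:ttnrank} bound the three dimensions of the corresponding connection tensor from below. \hfill$\square$

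\section{Ranks of arbitrary subsets}\label{sec:rough}

\subsection{Straight interfaces minimize the entropy}
The following lemma is the key to the lower bounds.

\begin{lemma}\label{lem:window}
Let $W=[1,m]\times[1,y]$ with $y\le L$ and $my\le L^{p+1}$. Let $S\subset W$ contain the first $w+1$ columns and no site of the last $w+1$ columns. Let $b$ be the number of edges of $\partial S$ within distance $w$ of the top or bottom row. Then
$$
E(A_W;S)\ge\gamma y-Cw^3(1+b).
$$
For $y=1$ we have, more precisely, $E(A_W;S)\ge s(1)-CL^{-2}$.
\end{lemma}

\begin{proof}
We use the uncrossing inequality for submodular functions \cite{Lo83}. For sets $Z_1,\dots,Z_J$, let $T_k$ consist of the sites that belong to at least $k$ of them. Then
\begin{equation}\label{eq:sort}
\sum_{j=1}^JE(A_G;Z_j)\ge\sum_{k=1}^JE(A_G;T_k).
\end{equation}
Indeed, replace two sets that are not nested by their union and intersection. By (iii) this does not increase the left-hand side. It preserves the sets $T_k$ and strictly increases $\sum_j|Z_j|^2$. The process therefore ends with a nested family, which must be $(T_k)$.

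Let $y\ge2$. Join $W$ to its mirror image along the top and bottom rows, and append $m$ columns on the right. This gives the cylinder $G=[1,2m]\times\Z_{2y}$. Let $Z$ be the union of $S$ and its mirror image. For $0\le a<m$ and $j\in\Z_{2y}$, let $Z_{a,j}$ be obtained by shifting $Z$ by $(a,j)$ and adding the first $a$ columns.

\emph{Entropy of the translates.} By rotational symmetry, $E(A_G;Z_{a,j})$ does not depend on $j$. For $j=0$, delete the edges across the two mirror lines, and those to the right of column $a$ (if $a>0$) and of column $a+m$. The latter are not critical. No edge of $\partial Z_{a,0}$ crosses a mirror line, and so $O(wb)$ of the former are critical. There remain two copies of $(W,S)$ and components that lie entirely inside or outside $Z_{a,0}$. Thus
\begin{equation}\label{eq:translates}
E(A_G;Z_{a,j})\le2E(A_W;S)+Cw^3b+CL^{-2}.
\end{equation}

\emph{The sets $T_k$.} Let $z(x)$ be the number of sites of $Z$ in column $x$, and put $z(x)=2y$ for $x\le0$. Every site in column $x$ belongs to exactly
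$$
\mu(x)=\sum_{a=0}^{m-1}z(x-a)
$$
of the $J=2ym$ sets $Z_{a,j}$. We have $\mu(x)-\mu(x-1)=z(x)-z(x-m)\le0$, because $z(x-m)=2y$ for $x\le m$ and $z(x)=0$ for $x>m$. Moreover, $\mu=J$ on the first $w+1$ columns of $G$ and $\mu=0$ on the last $w+1$ columns.

Every $T_k$ is therefore the part of $G$ to the left of a straight cut with more than $w$ columns on either side. Deleting the edges across the mirror lines, of which $O(w)$ are now critical, and using \eqref{eq:straight}, we find $E(A_G;T_k)=2\gamma y+O(w^3)$. Together with \eqref{eq:sort} and \eqref{eq:translates}, this proves the first bound.

For $y=1$ we use the path $G=[1,2m]$ and the $m$ horizontal translates of $S$. There are no mirror lines and no critical edges. Each translate has entropy $E(A_W;S)+O(L^{-2})$, and each $T_k$ has entropy $s(1)+O(L^{-2})$.
\end{proof}

\subsection{Small rank forces a short boundary}
The next lemma is where non-degeneracy enters.

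\begin{lemma}\label{lem:short}
Let $t$ be non-degenerate. For every $S\subseteq\Lambda$, at most $Cw^2(1+R_{\eps_0}(A;S))$ edges of $\partial S$ have distance more than $3w$ from the four sides of $[1,M]\times[1,L]$. The same holds on the chain $[1,L]$, with the distance taken to its two ends.
\end{lemma}

\begin{proof}
\emph{Local correlations.} There is a radius $\rho$ such that $\omega_t$ does not factorize across any partition of $[-\rho,\rho]^D$ that separates the origin from one of its neighbors. Otherwise a diagonal subsequence of such partitions would converge to a partition of $\Z^D$ that makes $t$ degenerate. There are only finitely many partitions of this box. Hence, for some $c>0$, each of these partitions admits Hermitian operators $a,b$ of norm at most $1$, acting in its two parts, with
$$
\omega_t(ab)-\omega_t(a)\omega_t(b)\ge2c.
$$

From the edges to be counted, select greedily a fraction of at least $1/(Cw^2)$ whose endpoints $x_1,\dots,x_N$ in $S$ have mutual distances greater than $5w$ in the maximum norm. Delete the edges that leave the boxes $Q_j=x_j+[-2w,2w]^D$, and let $A'=\U A_{G'}$ be the approximation of $A$ from Lemma~\ref{lem:cut}. For large $L$, the unitary $\U$ does not act on the boxes $x_j+[-\rho,\rho]^D$. On their union, $A'$ therefore has the same expectations as $\bigotimes_jA_{Q_j}$. In the $j$th box choose $a_j$ inside $S$ and $b_j$ outside $S$ as above. For large $L$ their covariance in $A_{Q_j}$ is at least $c$.

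\emph{A test for correlation.} Let $P_\alpha$ and $P'_\beta$ be the joint spectral projections of the commuting families $(a_j)$ and $(b_j)$. Set $\pi(\alpha,\beta)=\|(P_\alpha\otimes P'_\beta)A'\|^2$, with marginals $\pi_1$ and $\pi_2$. The products $\alpha_j\beta_j\in[-1,1]$ are independent under both $\pi$ and $\pi_1\otimes\pi_2$. Each has a mean that is larger by at least $c$ under $\pi$. Hoeffding's inequality for their sum gives an event $\mathcal E$ and $c'>0$ with
$$
\pi(\mathcal E)\ge1-e^{-c'N},\qquad(\pi_1\otimes\pi_2)(\mathcal E)\le e^{-c'N}.
$$
Let $\Pi$ be the sum of the projections $P_\alpha\otimes P'_\beta$ over $(\alpha,\beta)\in\mathcal E$.

\emph{Comparison with the rank.} Let $r=\exp R_{\eps_0}(A;S)$, and let $A'=\sum_i\sqrt{\lambda_i}\,u_i\otimes v_i$ be the singular value decomposition across $S$. By (i), $\lambda_1+\dots+\lambda_r\ge2\eta$, where $2\eta=1-(1+\eps_0)^2/4$. Let $Y$ be the sum of the terms with index in $I=\{i\le r:\lambda_i\ge\eta/r\}$. Then $\langle A',Y\rangle\ge\eta$. The Cauchy--Schwarz inequality and the bound $\lambda_i\le(r/\eta)\lambda_i^2$ for $i\in I$ give
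$$
\|(P_\alpha\otimes P'_\beta)Y\|^2\le r\sum_{i\in I}\lambda_i\|P_\alpha u_i\|^2\|P'_\beta v_i\|^2\le\frac{r^2}\eta\,\pi_1(\alpha)\pi_2(\beta).
$$
It follows that
$$
\eta\le\langle A',Y\rangle\le\|\Pi Y\|+\|(1-\Pi)A'\|\le\bigl(r/\sqrt\eta+1\bigr)e^{-c'N/2},
$$
and hence $N\le C(1+\log r)$.
\end{proof}

For the straight cut through the middle of $\Lambda$, Lemmas~\ref{lem:short} and~\ref{lem:polygon} give $L-O(w)\le Cw^2(\gamma L+\Delta)$. Since $w^2\Delta=o(L)$, this proves $\gamma>0$.

\subsection{From crossings to ranks}
Let $K=\lfloor L/\ell\rfloor-2$, and divide the square $[\ell+1,(K+1)\ell]^2\subset\Lambda$ into a $K\times K$ array of \emph{cells} of side $\ell$. By Lemma~\ref{lem:short} there is a number $b_*=CLw^2$ such that
\begin{equation}\label{eq:bstar}
R_{\eps_0}(A;S)\le\gamma L\quad\Longrightarrow\quad\text{the array contains at most $b_*$ edges of $\partial S$.}
\end{equation}

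A \emph{crossing} of $S$ is a line segment that joins the centers of two cells in the same row or column, one contained in $S$ and the other disjoint from $S$. Crossings are called \emph{independent} if any two of them are disjoint, or are collinear and have only an endpoint in common.

\begin{lemma}\label{lem:crossings}
Let $t$ be non-degenerate and $R_{\eps_0}(A;S)\le\gamma L$. If $S$ has $N\le K$ independent crossings, then $R_{\eps_0}(A;S)\ge\gamma N\ell-C\Delta$.
\end{lemma}

\begin{proof}
Shorten each crossing until all its interior cells meet both $S$ and its complement. Each interior cell then contains an edge of $\partial S$ and belongs to only one crossing. By \eqref{eq:bstar}, at most $b_*/q^3$ crossings have more than $q^3$ interior cells. We discard these.

Consider the $j$th remaining crossing, say a horizontal one. Take the rectangle of height $\ell$ between the vertical midlines of its two end cells, and let $\beta_j$ be the number of edges of $\partial S$ in it. By independence these rectangles are disjoint, so $\sum_j\beta_j\le b_*$.

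Remove between $q$ and $2q$ lattice rows at the top and at the bottom to obtain a rectangle $W_j$. Let $b_j$ count those of the $\beta_j$ edges that are within distance $w+1$ of the top or bottom row of $W_j$. By averaging over the choices of these rows we can achieve $b_j\le Cw\beta_j/q$. The rectangle $W_j$ has height at least $\ell-4q$ and at most $2q^7$ sites. It has $\ell/2$ columns inside $S$ at one end and $\ell/2$ columns outside $S$ at the other. Lemma~\ref{lem:window} gives
$$
E(A_{W_j};S)\ge\gamma(\ell-4q)-Cw^3(1+b_j).
$$
By symmetry the same holds for vertical crossings.

Now delete all edges that leave the rectangles $W_j$. The $w$-neighborhood of such an edge lies within the cells of the crossing. If the edge crosses a midline, the neighborhood lies within an end cell, and the edge is not critical. Along the other two sides of $W_j$ there are $O(wb_j)$ critical edges. Hence $\kappa\le Cw^2b_*/q$.

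We apply \eqref{eq:cutR}, then fact (vi) to drop the sites outside the rectangles, and then Lemma~\ref{lem:typical}. This yields
\begin{align*}
R_{\eps_0}(A;S)&\ge\sum_jE(A_{W_j};S)-Cw^2\kappa-Cq^7\sqrt K\\
&\ge\gamma N\ell-C\Bigl(\frac{\ell b_*}{q^3}+qK+w^3K+\frac{w^4b_*}q+q^7\sqrt K\Bigr).
\end{align*}
Since $K\le L/q^2$, the bracket is $O(w^6L/q+q^6\sqrt L)$. By \eqref{eq:scales} this is $O(\Delta)$.
\end{proof}

\section{Lower bound for all trees}\label{sec:lower}

\subsection{Three-colorings of the array}
Let $\nu\ge1$ be an integer. We say that a set $S$ \emph{fills} a row or column of the array if it contains all but at most $2\nu$ of its cells. We call $S$ \emph{dominant} if it fills more than $4\nu$ rows and more than $4\nu$ columns.

Two disjoint sets cannot both be dominant. Indeed, take $4\nu+1$ rows filled by the first and $4\nu+1$ columns filled by the second. They have $(4\nu+1)^2$ cells in common, and each of the two sets fails to contain at most $2\nu(4\nu+1)$ of these.

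The next lemma is modeled on the argument, due to Kleitman and Saks, that three small edge sets cannot cover a grid \cite[Section~7]{RS}. We need a version that tolerates uncolored cells and produces straight, independent crossings.

\begin{lemma}\label{lem:colors}
Let $\Lambda$ be partitioned into sets $S_1,S_2,S_3$, none of which is dominant. Suppose that all but at most $\nu^2$ cells are contained in one of the three sets. Then one of the sets has at least $K-6\nu$ independent crossings.
\end{lemma}

\begin{proof}
We may assume $K>6\nu$. Give color $i$ to the cells contained in $S_i$. Fewer than $\nu$ rows and fewer than $\nu$ columns have more than $\nu$ uncolored cells. Discard $\nu$ rows and $\nu$ columns that include these. This leaves a subarray $Q_{K_0}$ of size $K_0=K-\nu$. A row or column of a subarray is called \emph{plain} if at most one color occurs in it within that subarray. If it is not plain, it contains a crossing for each color that occurs in it.

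Suppose first that $Q_{K_0}$ has a plain row or column, say a column of color $i$. At least $K_0-\nu$ rows meet this column in a cell of color $i$. Each of them contains a crossing of $S_i$, or else it is plain and therefore filled by $S_i$. If at most $4\nu$ of them are plain, we have $K-6\nu$ independent crossings. Otherwise $S_i$ fills more than $4\nu$ rows, and there is a plain row of color $i$. We then repeat the argument with rows and columns interchanged. Since $S_i$ is not dominant, we obtain $K-6\nu$ independent crossings.

Suppose now that $Q_{K_0}$ has no plain row or column. We shrink it step by step, maintaining two properties of the current $k\times k$ subarray $Q_k$:
\begin{itemize}
\item $Q_k$ has no plain row or column;
\item each of the three sets has $K_0-k$ independent crossings that avoid the convex hull of the cell centers of $Q_k$.
\end{itemize}
The \emph{sides} of $Q_k$ are its first and last row and its first and last column. Each side carries at least two colors. There are two cases.

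\emph{Case 1: some horizontal side and some vertical side together carry all three colors.} Each set then has a crossing in one of these two sides. Remove both sides to obtain $Q_{k-1}$. If $Q_{k-1}$ has no plain row or column, we record one new crossing for each set and continue.

Otherwise we stop without recording them. If $k-1\le\nu$, the crossings already recorded number at least $K_0-\nu-1$. If $k-1>\nu$, then a plain line of $Q_{k-1}$, say a column, has at least $k-1-\nu$ cells of one color $i$. The rows of $Q_k$ through these cells are not plain, so each contains a crossing of $S_i$. In total, $S_i$ has at least $K_0-\nu-1$ independent crossings.

\emph{Case 2: there is no such pair of sides.} Then all four sides carry the same two colors, say $1$ and $2$. At least $k-2\nu$ rows of $Q_k$ have both end cells colored. If such a row contains both colors $1$ and $2$, it has a crossing of $S_1$ and a crossing of $S_2$. If it does not, its two ends have the same color $i\in\{1,2\}$ and color $3$ occurs in between. This gives two independent crossings of $S_i$.

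So $S_1$ and $S_2$ together obtain at least $2(k-2\nu)$ crossings in $Q_k$, and one of them obtains at least $k-2\nu$. With the recorded crossings, it has at least $K_0-2\nu$.

The process ends, because the row of a $1\times1$ array is plain. All the counts found are at least $K-6\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}
We claim that every binary tree has a subtree $\tau$ with
\begin{equation}\label{eq:claim}
R_{\eps_0}(A;V_\tau)\ge\gamma L-C\Delta.
\end{equation}
We may assume that $R_{\eps_0}(A;V_\tau)\le\gamma L$ for all subtrees. Then \eqref{eq:bstar} applies to every $V_\tau$ and to its complement. Let $\nu=\lceil\sqrt{3b_*}\rceil=O(w\sqrt L)$, so that $K>6\nu$ for large $L$.

The set $\Lambda$ is dominant and a single site is not. Descending from the root, we find a subtree $\tau=(\tau_1,\tau_2)$ such that $V_\tau$ is dominant but $V_{\tau_1}$ and $V_{\tau_2}$ are not. The set $\Lambda\setminus V_\tau$ is disjoint from a dominant set and is therefore not dominant either.

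A cell that lies in none of these three sets contains a boundary edge of one of them. There are at most $3b_*\le\nu^2$ such cells. By Lemmas~\ref{lem:colors} and~\ref{lem:crossings}, one of the three sets, $S$, satisfies
$$
R_{\eps_0}(A;S)\ge\gamma(K-6\nu)\ell-C\Delta\ge\gamma L-C(\ell\nu+\Delta).
$$
Since $\ell\nu=O(\Delta)$ and $R_{\eps_0}$ is unchanged under complementation, \eqref{eq:claim} follows. With fact (i) and \eqref{eq:ttnrank}, this proves (a).

For (b), refine the given tree to a binary tree by grouping the direct subtrees at each vertex. The set $S$ supplied by \eqref{eq:claim} for the refined tree is a union of sets $V_{\tau_i}$, $i\in I$, for some vertex $\tau=(\tau_1,\dots,\tau_m)$ of the given tree. Multiplying the two bounds in \eqref{eq:ttnrank} gives
$$
r_\tau r_{\tau_1}\cdots r_{\tau_m}\ge\bigl(\rk\mat_S(Y)\bigr)^2\ge e^{2\gamma L-C\Delta}.
$$
This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

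\section{Spin chains}\label{sec:chain}
We prove Theorem~\ref{thm:chain}, using the preceding lemmas with $L=d$, $p=1$ and $\eps_0=\frac12$. Let $\sigma=s(1)$. Part (a) is \eqref{eq:straight}. If $\sigma$ were zero, the largest singular value at the middle cut would tend to $1$ as $d\to\infty$. Then $\omega_t$ would factorize across a half-line, contrary to non-degeneracy.

Divide the chain into cells of $2w+2$ sites, ignoring a remainder, and define crossings as before. Suppose that $S$ has $j\in\{1,2\}$ independent crossings. Delete the middle edge of each of their end cells. None of these edges is critical. By \eqref{eq:cutE}, the additivity of $E$ and Lemma~\ref{lem:window} with $y=1$,
\begin{equation}\label{eq:chain}
E(A;S)\ge j\sigma-Cd^{-2}.
\end{equation}

For (b) and (c) we may assume that $E(A;V_\tau)\le2\sigma$ for all subtrees. Fact (vii) and Lemma~\ref{lem:short} then give $|\partial V_\tau|\le Cw^2$. The cells that meet both $V_\tau$ and its complement therefore cover only $O(w^3)$ sites. For large $d$, each of these two sets that has at least $d/4$ sites contains a cell.

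Every binary tree has a subtree with between $d/3$ and $2d/3$ leaves. Its set of leaves has a crossing, and \eqref{eq:chain} gives (b).

In (c) there are four disjoint subtrees with $d/4$ leaves each, and each of their leaf sets contains a cell. Among the cells contained in one of these four sets, take the first and the last. One of the four sets is disjoint from both and contains a cell between them. It has two independent crossings, and \eqref{eq:chain} gives (c). \hfill$\square$

\appendix
\section{Non-degenerate times}
We prove Proposition~\ref{prop:nondeg}. Here $t$ varies over $\mathbb R$, and $z=2D$ is the number of neighbors of a site.

\subsection*{The general alternative}
For an operator $a$ on finitely many sites, the $k$-fold commutator of $H_G$ with $a$ has norm at most $C_aC^kk!$, uniformly in $G$. This is because each commutator enlarges the support of a term by at most one site. The $k$th time derivative of the expectation of $a$ obeys the same bound at all times. The finite-volume expectations are therefore analytic and uniformly bounded in a fixed strip around the real axis, and so $t\mapsto\omega_t(a)$ is real analytic.

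Let $\varrho(t)$ be the one-site density matrix of $\omega_t$. At a degenerate time, some pair of neighbors is separated by the partition and has the density matrix $\varrho\otimes\varrho$. By symmetry, so does every pair of neighbors. If the degenerate times have a finite accumulation point, analyticity gives this for all $t$. The equation of motion for $\varrho$ then closes:
$$
\iu\dot\varrho=\bigl[\g+z\operatorname{tr}_2\bigl(\h\,({\bf I}\otimes\varrho)\bigr),\,\varrho\bigr].
$$
The first entry of the commutator is Hermitian, so $\varrho(t)$ keeps the eigenvalues of $\varrho(0)=\phi\phi^*$. A state whose one-site density matrices all have rank one is a pure product state.

\subsection*{The Ising model}
Suppose that $\omega_t$ is a product state for all $t$ in the model \eqref{eq:ising}. Let $a=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, $f(t)=\omega_t(a)$ and $\zeta(t)=\omega_t(\sigma_z)$. We have
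$$
[\sigma_x,a]=-\sigma_z,\qquad[\sigma_z,a]=2a,\qquad[\sigma_z\otimes\sigma_z,\,a\otimes a]=0.
$$
The equations of motion for $a$ at one site and for $a\otimes a$ at two neighboring sites become
$$
\dot f=\iu\Omega\zeta-2\iu zf\zeta,\qquad\frac d{dt}f^2=2\iu\Omega\zeta f-2\iu(2z-2)f^2\zeta.
$$
Comparing the second equation with $2f$ times the first gives $f^2\zeta=0$ for all $t$. But $\zeta(0)=1$, $f(0)=0$ and $\dot f(0)=\iu\Omega$. This is a contradiction for $\Omega\ne0$. \hfill$\square$

\end{document}
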